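# Distributed Sub-gradient Method under Independent Mobility: Convergence Rates without the Consensus Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $M$ nodes of a Delay Tolerant Network (DTN) minimize the average of convex $L$-Lipschitz functions. Two nodes that meet mix their estimates and take one local step each, with constant step-sizes inversely proportional to their meeting rates. The usual analysis charges this method for the time needed to reach consensus. We remove this charge under two conditions. The nodes follow independent stationary Markov processes with integrable memory, and the state of a node does not bias whom it meets on average. The second condition holds when all nodes share a stationary law and a contact rule.

After $n$ meetings per node on average, with a tuned step-size, the running averages have mean meeting-weighted error $O(LR\sqrt{\Theta/n})$, where $R$ is the initial distance to a minimizer. The factor $\Theta$ depends only on the mixing weight, the mean contact graph and the memory of single pairs of nodes. It can be smaller than the consensus time by a factor of order $M$. The bound holds at every horizon for proximal steps and for small enough gradient steps on smooth functions. For non-smooth sub-gradient steps it holds under a stronger decay of memory and after an explicit burn-in. In a two-region model and on tori of dimension at least three, in suitable parameter ranges, this gives the centralized rate $LR/\sqrt n$. That rate is optimal there among span methods that use one sub-gradient per update. The second condition cannot be dropped.

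**Key-words:** delay tolerant networks, distributed optimization, sub-gradient, Markov mobility, stability

## 1 Introduction

In [1], Masiero and Neglia bring the distributed sub-gradient method of Nedić and Ozdaglar [2] to DTNs, where nodes communicate only when they meet. They identify two obstacles. Meetings are correlated in time, so results for independent random graphs [3] do not apply, and nodes cannot update synchronously. They study convergence under Markov mobility, conjecture that asynchrony is harmless when the expected step-sizes are equal, and leave the convergence rate open.

The usual route to a rate passes through consensus. One bounds the distance between each estimate and the network average by a product of weight matrices. This leads to an error bound of order $LR\sqrt{m/n}$, where $n$ is the number of meetings per node and $m$ is the consensus time in the same unit. Memory can make $m$ large. For $M$ random walkers on a planar torus, $m$ is at least of order $M$. Adding nodes then creates more meetings but does not improve the guarantee per unit of time.

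We show that this guarantee is pessimistic for independent nodes whose states do not bias their choice of partners. Two nodes need not agree for both to be nearly optimal. It is enough that the estimate a node receives depends only weakly on who is receiving it. We bound this dependence through the extra meetings that memory creates for *one pair* of nodes. On the planar torus of side $B$, the factor $M$ is replaced by $\log B$, with a burn-in in the non-smooth case. The method is the asynchronous rule of [1], with the step-size correction proposed there.

Earlier rates involve a spectral gap [4] or an expected consensus rate [5], and those for Markov-varying graphs involve the mixing time of the chain [6]. Convergence over more general dependent graphs is proved in [7], and optimal methods for worst-case graph sequences are given in [8]. Asynchronous gossip optimization without memory is studied in [9], and averaging under memoryless mobility in [10].

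The closest results on escaping the spectral gap concern fixed graphs. Neglia, Xu, Towsley and Calbi [11] show that a random split of the data reduces the coefficient of the inverse gap. Olshevsky [12] shows that, for non-smooth functions, the network disappears from the asymptotic bound with step-sizes $t^{-s}$, $1/2<s<1$, but can remain in it with the optimal decay $t^{-1/2}$. To our knowledge, no rate free of the consensus time was known for this method under mobility with memory.

Our proof borrows the leave-one-out stability argument of learning theory [13, 14], which was applied to fixed graphs in [15]. It also uses the observation of [16] that non-smooth sub-gradient runs separate at most like the square root of the number of steps. The new ingredient is a decoupling inequality that combines these ideas over all time scales of the mobility.

Section 2 reviews the method. Section 3 explains the difficulty caused by memory and states the results. Section 4 proves the decoupling inequality, and Section 5 derives the rates. Section 6 treats two mobility models, and Section 7 concludes. The remaining proofs are in the appendices.

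## 2 Asynchronous Sub-gradient Method: Overview

There are $M\ge2$ nodes, and node $i$ knows only its own function $f_i$.

**Problem 1** (Global optimization). *Given convex $L$-Lipschitz functions $f_i:\mathbb R^N\to\mathbb R$, minimize $f=\frac1M\sum_i f_i$.*

We assume that $f$ has a minimizer $x^*$, and that all nodes start from a point $x_0$ with $|x_0-x^*|\le R$. Here $|\cdot|$ is the Euclidean norm. The letter $C$ denotes absolute constants.

**Assumption 1** (Mobility model). *The states $\omega_i(t)$, $t\in\mathbb R$, are independent stationary Markov processes with càdlàg paths and marginal laws $\pi_i$. Given the trajectories, the pairs $\{i,k\}$ meet at the points of independent Poisson processes on $t>0$ with intensities*
$$\lambda_{ik}K_{ik}(\omega_i(t),\omega_k(t)).$$
*The kernels $K_{ik}(y,z)=K_{ki}(z,y)\ge0$ are bounded and have mean one under $\pi_i\otimes\pi_k$. The mean rates $\lambda_{ik}=\lambda_{ki}\ge0$, with $\lambda_{ii}=0$, define a connected graph.*

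The processes need not be reversible or identically distributed. Kernels are considered only for pairs with $\lambda_{ik}>0$, and $K_{ik}(t)$ abbreviates $K_{ik}(\omega_i(t),\omega_k(t))$. For a horizon $T$, put
$$\nu_i=\sum_k\lambda_{ik},\qquad \nu=\frac1M\sum_i\nu_i,\qquad \lambda_*=\max_{i,k}\lambda_{ik},\qquad n=\nu T .$$

Fix a weight $a\in(0,1/2]$ and a number $\gamma>0$. When $i$ meets $k$, node $i$ performs the *update*
$$x_i\leftarrow(1-a)x_i+ax_k-\gamma_i\,d_i(x_i),\qquad \gamma_i=\gamma\nu/\nu_i, \tag{1}$$
where $d_i$ is a measurable choice of sub-gradient of $f_i$. Node $k$ simultaneously performs the symmetric update. No other node acts.

With $\alpha_i=\gamma_i/(1-a)$, we can write (1) as
$$x_i\leftarrow(1-a)U_i(x_i)+ax_k,\qquad U_i(x)=x-\alpha_id_i(x).$$
We also consider the *proximal* variant, in which $U_i(x)$ is the minimizer of $u\mapsto\alpha_if_i(u)+\frac12|u-x|^2$. We call the method **stable** if it is proximal, or if every $f_i$ has a $1/\gamma_i$-Lipschitz gradient. In both cases $U_i$ is non-expansive.

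Let $x_i(t)$ be the estimate just before time $t$, with $x_i(t)=x_0$ for $t\le0$. Let $n_i$ be the number of meetings of $i$ before $T$. Node $i$ outputs the average $\hat x_i$ of the estimates it brought to these meetings, or $x_0$ if $n_i=0$. We measure the error by
$$\mathcal E=\frac1M\sum_i\mathbb E\Big[\frac{n_i}{\nu_iT}\big(f(\hat x_i)-f(x^*)\big)\Big]. \tag{2}$$
Each weight $n_i/(\nu_iT)$ has mean one.

In the proofs of the upper bounds we translate the problem so that $x^*=0$ and $f_i(0)=0$. To an update of $i$ with partner $k$ we attach the numbers
$$c=\alpha_iL,\qquad \delta=|U_i(x_i)-x_k|,$$
and the length $\xi$ of the jump of $x_i$. Since $|U_i(x)-x|\le c$,
$$\xi\le c+a\delta,\qquad |x_i-x_k|\le c+\delta. \tag{3}$$
The expected number of updates before $T$ is $Mn$. Summing over these updates, define
$$\sigma^2=\frac1{Mn}\mathbb E\sum c^2,\qquad D^2=\frac1{Mn}\mathbb E\sum\delta^2 .$$
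Up to time $T$, all estimates have norm at most $Z=R+L\sum_i\gamma_in_i$, which has finite moments of every order.

The following is the usual sub-gradient inequality, with the gain from averaging retained.

**Lemma 1** (Energy balance).
$$\mathcal T:=\frac1M\sum_i\frac1{\nu_iT}\,\mathbb E\sum_{\text{updates of }i}f_i(x_i)\ \le\ \frac{R^2}{2\gamma n}+\frac{\sigma^2}{2\gamma}-\frac{aD^2}{4\gamma}.$$

*Proof.* Both kinds of step satisfy $|U_i(x)|^2\le|x|^2-2\alpha_if_i(x)+c^2$. For a sub-gradient step this follows from convexity. For a proximal step $u=U_i(x)$, combine $|u|^2\le|x|^2-2\alpha_if_i(u)-|u-x|^2$ with $\alpha_if_i(u)\ge\alpha_if_i(x)-c|u-x|$.

Now apply the identity
$$|(1-a)v+aw|^2=(1-a)|v|^2+a|w|^2-a(1-a)|v-w|^2 \tag{4}$$
to each update and sum. This gives
$$2\sum\gamma_if_i(x_i)\le MR^2+\sum c^2-\frac a2\sum\delta^2 .$$
Take expectations and divide by $2\gamma Mn$. $\square$

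Lemma 1 evaluates each function at its owner's estimate. To bound $\mathcal E$, we must evaluate it at the estimates of the other nodes. This is where consensus is normally used.

## 3 Mobility with Memory: Motivation and Main Results

We begin with a toy example, a pairwise version of the model simulated in [1]. There are two regions, and each node changes region at rate $1/\tau$. Two nodes in the same region meet at rate $2\lambda$, so $\lambda_{ik}=\lambda$. A disagreement between the regions lasts for a time of order $\tau$, however many meetings take place. The next proposition makes this precise in a larger class of models.

Let $\mathbf A(t)$ be the backward product of the averaging matrices up to time $t$, and let $\mathbf J=\frac1M\mathbf1\mathbf1^T$. Define the consensus time, in meetings per node, as
$$m=\nu\int_0^\infty\mathbb E\|\mathbf A(t)-\mathbf J\|_2\,dt .$$

**Proposition 1** (Slow consensus). *Under Assumption 1, suppose that all nodes perform the same symmetric random walk on a finite abelian group, with spectral gap $\theta>0$, and meet only when at the same site. Then $\mathbb E\|\mathbf A(t)-\mathbf J\|_2\ge(1-1/M)e^{-\theta t}$. In particular, $m\ge\nu/(2\theta)$.*

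*Proof.* Take a character $\chi$ with eigenvalue $-\theta$, and put $v_i(t)=\chi(\omega_i(t))$. The number $S(t)=v(t)^*(\mathbf A(t)-\mathbf J)v(0)$ does not change at a meeting, because the two nodes have the same value of $v$. Hence $\mathbb ES(t)=e^{-\theta t}\,\mathbb ES(0)=(M-1)e^{-\theta t}$. Finally, $|S(t)|\le M\|\mathbf A(t)-\mathbf J\|_2$. $\square$

In the toy example, $m\ge(M-1)\lambda\tau/4$. We will replace this quantity by one of order $1+\lambda\tau$, under the following condition.

**Assumption 2** (No partner bias). *For each $i$, the function $h_i(y)=\int K_{ik}(y,z)\,\pi_k(dz)$ does not depend on $k$.*

The state of a node may thus change how often it meets a stationary partner, but by the same factor for every partner. This holds whenever the nodes share a stationary law and a kernel, even if their dynamics and the rates $\lambda_{ik}$ differ. Put $H=\sup_{i,y}h_i(y)\ge1$.

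We measure memory by
$$\phi(t)=\sup_{i,k,y,z}\Big|P^t_{ik}(y,z)-\int K_{ik}(y,\cdot)\,d\pi_k\Big|,\qquad P^t_{ik}(y,z)=\mathbb E\big[K_{ik}(y,\omega_k(t))\mid\omega_k(0)=z\big].$$
By the Markov property, $\phi$ is non-increasing. Define
$$\kappa=\lambda_*\int_0^\infty\phi(t)\,dt,\qquad \kappa'=\int_0^\infty\sqrt{\lambda_*\phi(t)/t}\;dt .$$
The number $\kappa$ bounds the expected excess of meetings between one node and one prescribed trajectory that is due to the node's initial state. Both parameters involve the meeting rate of a pair, whereas $m$ involves the meeting rate of a node.

To describe the mean contact graph, write
$$\operatorname{av}W_{ik}=\frac1{M\nu}\sum_{i,k}\lambda_{ik}W_{ik}.$$
Let $\rho$ be the least number such that $M^{-2}\sum_{i,k}W_{ik}\le\rho\operatorname{av}W_{ik}$ for every semimetric $W$ on the nodes. If all rates $\lambda_{ik}$, $i\ne k$, are within a factor $r$ of each other, then $\rho\le r$. The cut semimetric separating node $i$ from the others gives $\nu/\nu_i\le2\rho$. Hence
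$$\rho\ge\tfrac12,\qquad \sigma^2\le8\rho\gamma^2L^2 . \tag{5}$$
Finally, put
$$\Theta=\rho^2\,\frac{(1+a\kappa)^2}{a},\qquad \Theta'=\Theta+\rho^2\kappa' .$$
The choice $a=1/(2+\kappa)$ gives $\Theta\le4\rho^2(2+\kappa)$.

**Theorem 1** (Stable steps). *Let Assumptions 1 and 2 hold, with $\kappa<\infty$. If the method is stable, then for every $T>0$,*
$$\mathcal E\le\frac{R^2}{\gamma n}+C\gamma L^2\,\Theta .$$

**Theorem 2** (Sub-gradient steps). *Let Assumptions 1 and 2 hold, with $\kappa,\kappa'<\infty$. Suppose that $n\ge3$ and that some $b>0$ satisfies*
$$\phi(b)\le\frac1{Mn^2},\qquad b\min_i\nu_i\ge6(1+\kappa)\log n,\qquad H^5(\nu b)^3\le n. \tag{6}$$
*Then, for all convex $L$-Lipschitz functions and every $\gamma>0$, method (1) satisfies*
$$\mathcal E\le\frac{R^2}{\gamma n}+C\gamma L^2\,\Theta' .$$

With $\gamma=R/(L\sqrt{\Theta'n})$, the last bound is $CLR\sqrt{\Theta'/n}$. The same tuning applies to Theorem 1 whenever the resulting method is stable. Condition (6) is a burn-in. If $\phi(t)=O(e^{-t/\tau})$, it holds once $n$ exceeds $H^5\big(\nu\tau+\rho(1+\kappa)\big)^3$ times a logarithmic factor.

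These theorems give a quantitative constant-step form of Conjecture 1 of [1], for the mobility models considered here. They also confirm the bias predicted there. A run with arbitrary constant step-sizes $\gamma_i$ is a run of (1) on the functions $\frac{\gamma_i\nu_i}{\gamma\nu}f_i$, so the objective being minimized is proportional to $\sum_i\gamma_i\nu_if_i$.

For a lower bound, consider *span methods*. Each node stores a set of vectors, initially $\{0\}$. At a meeting the two nodes pool their sets, and each may add one sub-gradient of its function, evaluated in the span of the pooled vectors. Each output $\hat x_i$ lies in the span of the vectors stored by $i$. Memory and message sizes are unrestricted.

**Theorem 3** (Lower bound). *Let Assumptions 1 and 2 hold, with all $\nu_i$ equal and $n\ge1$. Put $\bar H=H$ if $\kappa\le1/11$, and $\bar H=\max_{i,k}\sup K_{ik}$ otherwise. There is an instance of Problem 1, in dimension $O(\bar Hn)$ and with a choice of sub-gradients, on which every span method has $\mathcal E\ge LR/(15\sqrt{\bar Hn})$.*

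The proof is in Appendix B. Independence of the nodes is not enough for the upper bounds, as the following example shows.

**Proposition 2** (Assumption 2 cannot be dropped). *For every integer $P\ge2$ there is a network of $3P$ nodes satisfying Assumption 1, with $\rho\le2$ and $\kappa=1/2$, and a smooth problem with $L=2$, with the following property. The method with $a=1/2$ and $\gamma=3/(4P)$ is stable, and $\liminf_{T\to\infty}\mathcal E\ge1/18$.*

The conclusion of Theorem 1 would give a limiting error $O(1/P)$. The proof is in Appendix C.

## 4 Decoupling Estimates from Meetings

The estimate that $i$ brings to a meeting with $k$ depends on the past of $k$. In this section we show that the dependence is weak on average.

Let $\mathcal F_s$ be generated by the trajectories and meetings up to time $s$. We use repeatedly that, for a predictable process $Y$,
$$\mathbb E\sum_{\text{meetings of }i,k}Y(t)=\lambda_{ik}\int\mathbb E[K_{ik}(t)Y(t)]\,dt .$$

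We need two families of auxiliary runs. Let $\tilde U_i=U_i$ if the method is stable, and let $\tilde U_i$ be the proximal map otherwise.

- The run $X^s$ coincides with $x$ until time $s$ and afterwards uses the maps $\tilde U_i$.
- The run $X^{s,k}$ does the same, but after time $s$ it skips all meetings of node $k$.

For a stable method, $X^s=x$.

**Lemma 2** (Comparison of runs).

*(i) For $s'\le s\le t\le T$,*
$$\mathbb E\sum_i|X_i^s(t)-X_i^{s'}(t)|^2\le M\nu(s-s')\sigma^2 .$$

*(ii) Put $\Delta(s,t)=\sum_k\sum_{i\ne k}\mathbb E|X_i^s(t)-X_i^{s,k}(t)|$. Then $\Delta(s,t)\to0$ as $s\uparrow t$. If $t-r\le s(t)\le t$ for all $t$, then*
$$\int_0^T\Delta(s(t),t)\,dt\le3rMn(\sigma+aD).$$

*Proof.* We first show that
$$|U_i(x)-\tilde U_i(x')|^2\le|x-x'|^2+c^2. \tag{7}$$
This is clear in the stable case. Otherwise, write $U_i(x)=x-\alpha_id$ and $u'=\tilde U_i(x')=x'-\alpha_id'$, where $d'\in\partial f_i(u')$. Monotonicity of sub-gradients gives $\langle d-d',x-u'\rangle\ge0$, that is, $\langle d-d',x-x'\rangle\ge-\alpha_i\langle d-d',d'\rangle$. Expanding the square, the left side of (7) is at most $|x-x'|^2+\alpha_i^2(|d|^2-|d'|^2)$.

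Let $\tilde\delta$ and $\tilde\xi$ be the analogues of $\delta$ and $\xi$ in the run $X^s$. Apply (4) and (7) to the difference of the two runs, and sum over the updates in $[s,t)$:
$$\sum_i|x_i(t)-X_i^s(t)|^2+a(1-a)\sum(\delta-\tilde\delta)^2\le(1-a)\sum c^2. \tag{8}$$

For (i), use (8) on $[s',s)$. After time $s$ both runs use the same non-expansive maps, so the sum of squared distances cannot increase.

For (ii), follow the sum $\sum_{i\ne k}|X_i^s-X_i^{s,k}|$, which is zero at time $s$. A meeting without $k$ cannot increase it. A meeting of $k$ with $j$ increases it by at most the jump of $X_j^s$. Summing over $k$ gives $\Delta(s,t)\le\mathbb E\sum\tilde\xi$, where the sum is over all updates in $[s,t)$.

Now $\tilde\xi\le c+a\delta+a|\delta-\tilde\delta|$, so (8) gives $\sum\tilde\xi^2\le9\sum(c^2+a^2\delta^2)$. If $s\ge t-r$, the Cauchy–Schwarz inequality yields
$$\Delta(s,t)\le3\sqrt{M\nu r}\,\Big(\mathbb E\sum_{\text{updates in }[t-r,t)}(c^2+a^2\delta^2)\Big)^{1/2}.$$
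This tends to zero with $r$. Each update is counted for a set of times $t$ of length at most $r$. Integrating and applying Cauchy–Schwarz again proves the claim. $\square$

We can now replace the actual meeting intensity by its average over the partner's state.

**Proposition 3** (Decoupling). *Let Assumptions 1 and 2 hold. Let $b>0$, and let $u(t)\le t-b$ be deterministic. For each ordered pair $(i,k)$ and each $t$, let $g_{ikt}$ be an $\mathcal F_{u(t)}$-measurable $1$-Lipschitz function with $g_{ikt}(0)=0$. If the method is not stable, assume that these functions are linear. Then*
$$\frac1{Mn}\int_0^T\sum_{i,k}\lambda_{ik}\,\mathbb E\Big[\big(K_{ik}(t)-h_i(\omega_i(t))\big)\,g_{ikt}(x_i(t))\Big]dt\le\varepsilon+\phi(b)\,\mathbb EZ,$$
*where*
$$\varepsilon=24\kappa(\sigma+aD)+3\kappa'\sigma .$$
*For a stable method, the term $3\kappa'\sigma$ is omitted.*

*Proof.* Fix $t$, and write $u=u(t)$, $g_{ik}=g_{ikt}$ and $X_i^s=X_i^s(t)$. For $s\le t$, put
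$$p^s_{ik}=P_{ik}^{t-s}(\omega_i(t),\omega_k(s)).$$
Then $p^t_{ik}=K_{ik}(t)$, $\mathbb Ep^s_{ik}=1$ and $|p^s_{ik}-h_i(\omega_i(t))|\le\phi(t-s)$. Define
$$\Psi(s)=\sum_{i,k}\lambda_{ik}\,\mathbb E\big[(p^s_{ik}-p^u_{ik})\,g_{ik}(X_i^s)\big].$$
We have $\Psi(u)=0$, and $\Psi(t)$ differs from the integrand in the statement by at most $M\nu\,\phi(b)\,\mathbb EZ$.

For $u\le s'\le s\le t$, write $\Psi(s)-\Psi(s')=\mathrm I+\mathrm{II}$, where
$$\mathrm I=\sum_{i,k}\lambda_{ik}\,\mathbb E\big[(p^s_{ik}-p^{s'}_{ik})\,g_{ik}(X_i^{s'})\big],$$
$$\mathrm{II}=\sum_{i,k}\lambda_{ik}\,\mathbb E\big[(p^s_{ik}-p^u_{ik})\big(g_{ik}(X_i^s)-g_{ik}(X_i^{s'})\big)\big].$$

*Term I.* Condition on $\mathcal F_{s'}$, on the trajectories of all nodes other than $k$, and on the meetings among those nodes. This determines $g_{ik}(X_i^{s',k})$. By independence and the Markov property, $p^s_{ik}-p^{s'}_{ik}$ has conditional mean zero. We may therefore subtract $g_{ik}(X_i^{s',k})$ from $g_{ik}(X_i^{s'})$. Since $|p^s_{ik}-p^{s'}_{ik}|\le2\phi(t-s)$,
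$$|\mathrm I|\le2\lambda_*\phi(t-s)\,\Delta(s',t). \tag{9}$$

*Term II.* For a stable method this term is zero. Otherwise, write $g_{ik}=\langle e_{ik},\cdot\rangle$ with $|e_{ik}|\le1$, and put $\psi_{ik}=p^s_{ik}-p^u_{ik}$. Then
$$\mathrm{II}=\sum_i\mathbb E\Big\langle\sum_k\lambda_{ik}\psi_{ik}e_{ik},\;X_i^s-X_i^{s'}\Big\rangle .$$
Fix $i$ and condition on $\mathcal F_u$ and $\omega_i(t)$. The vectors $e_{ik}$ are then fixed, and the variables $\psi_{ik}$ are centered and independent over $k$. Moreover, since $p^s_{ik}\ge0$,
$$\mathbb E\psi_{ik}^2=\mathbb E[p^s_{ik}\psi_{ik}]\le2\phi(t-s).$$
It follows that
$$\sum_i\mathbb E\Big|\sum_k\lambda_{ik}\psi_{ik}e_{ik}\Big|^2\le2\lambda_*\phi(t-s)\,M\nu .$$
Cauchy–Schwarz and Lemma 2(i) now give
$$|\mathrm{II}|\le M\nu\,\sigma\sqrt{2\lambda_*(s-s')\,\phi(t-s)}. \tag{10}$$

*Summing over scales.* Put $s_\ell=\max(t-2^\ell,u)$ for $\ell\in\mathbb Z$. For large $\ell$ we have $\Psi(s_\ell)=0$. By (9) and (10) with $s=t$, $\Psi(s_\ell)\to\Psi(t)$ as $\ell\to-\infty$.

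Apply (9) and (10) to each pair $s=s_\ell$, $s'=s_{\ell+1}$ with $s_\ell>u$. Here $t-s=2^\ell$ and $s-s'\le2^\ell$. Sum over $\ell$, integrate over $t$, and use Lemma 2(ii) with $r=2^{\ell+1}$:
$$\frac1{Mn}\int_0^T\Psi(t)\,dt\le12\lambda_*(\sigma+aD)\sum_\ell2^\ell\phi(2^\ell)+\sigma\sum_\ell\sqrt{2\lambda_*2^\ell\phi(2^\ell)} .$$
Since $\phi$ is non-increasing, the first sum is at most $2\int\phi$ and the second is at most $2\sqrt2\,\kappa'$. $\square$

## 5 Convergence Rates

The next lemma passes from pairs that meet to all pairs.

**Lemma 3.** *Let $\mathsf P_{ik}$ and $\mathsf H_i$ be elements of a normed space, and put $\mathsf P_i=\sum_k\lambda_{ik}\mathsf P_{ik}/\nu_i$. Then*
$$\frac1{M^2}\sum_{i,k}\|\mathsf P_i-\mathsf P_k\|\le\rho\big(4\operatorname{av}\|\mathsf P_{ik}-\mathsf H_i\|+\operatorname{av}\|\mathsf P_{ik}-\mathsf P_{ki}\|\big).$$

*Proof.* By convexity of the norm, $\operatorname{av}\|\mathsf P_i-\mathsf H_i\|\le\operatorname{av}\|\mathsf P_{ik}-\mathsf H_i\|$. Apply the definition of $\rho$, and then the triangle inequality along $\mathsf P_i,\mathsf H_i,\mathsf P_{ik},\mathsf P_{ki},\mathsf H_k,\mathsf P_k$. $\square$

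For stable steps we apply this to the laws of the estimates. These laws are close even when the estimates are far apart.

*Proof of Theorem 1.* On Lipschitz functions $g$ with $g(0)=0$, define the linear functionals
$$\mathsf P_{ik}(g)=\frac1T\int_0^T\mathbb E[K_{ik}(t)\,g(x_i(t))]\,dt,\qquad \mathsf H_i(g)=\frac1T\int_0^T\mathbb E[h_i(\omega_i(t))\,g(x_i(t))]\,dt .$$
The norm of a functional is its supremum over $1$-Lipschitz $g$. Proposition 3, with deterministic test functions and $b\to\infty$, gives $\operatorname{av}\|\mathsf P_{ik}-\mathsf H_i\|\le\varepsilon$. By (3), $\operatorname{av}\|\mathsf P_{ik}-\mathsf P_{ki}\|\le\sigma+D$.

Note that $\mathcal T=\frac1M\sum_k\mathsf P_k(f_k)$. Convexity and Lemma 3 give
$$\mathcal E\le\frac1M\sum_i\mathsf P_i(f)=\frac1{M^2}\sum_{i,k}\mathsf P_i(f_k)\le\mathcal T+L\rho(4\varepsilon+\sigma+D).$$
By Lemma 1,
$$\mathcal E\le\frac{R^2}{2\gamma n}+\frac{\sigma^2}{2\gamma}+CL\rho(1+\kappa)\sigma+\Big(CL\rho(1+a\kappa)D-\frac{aD^2}{4\gamma}\Big). \tag{11}$$
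Whatever the value of $D$, the last bracket is at most $C\gamma L^2\Theta$. The two terms in $\sigma$ satisfy the same bound, by (5) and the inequality $1+\kappa\le(1+a\kappa)^2/a$. $\square$

For non-smooth sub-gradient steps, Proposition 3 controls only means. We show that the conditional means over time blocks are nearly optimal, and that the fluctuations around them cancel in the running average.

Assume (6). Increasing $b$ by a factor of at most two, we may suppose that $T=Qb$ for an integer $Q\le n$. The first two conditions in (6) still hold, and $H^5(\nu b)^3\le8n$. For $0\le q<Q$, put
$$I_q=[qb,(q+1)b),\qquad \mathcal G_q=\mathcal F_{(q-1)b},\qquad \mu_i=H\nu_ib .$$
Let $n_{iq}$ be the number of meetings of $i$ in $I_q$. The following lemma is proved in Appendix A.

**Lemma 4** (Meeting counts). *The weights $w_{iq}=\mathbb E[n_{iq}\mid\mathcal G_q]/(\nu_ib)$ satisfy $|w_{iq}-1|\le2\phi(b)\le1/2$. Moreover,*
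$$\mathbb P\big(n_{iq}>(12+y)\mu_i\mid\mathcal G_q\big)\le n^{-y}\qquad\text{for all }y\ge0 .$$
*In particular, $\mathbb E[n_{iq}^6\mid\mathcal G_q]\le C\mu_i^6$.*

*Proof of Theorem 2.* If the method is stable, Theorem 1 applies, so assume that it is not. Let $S_{iq}$ be the sum of the estimates that $i$ brings to its meetings in $I_q$, and put
$$z_{iq}=\frac{\mathbb E[S_{iq}\mid\mathcal G_q]}{\mathbb E[n_{iq}\mid\mathcal G_q]},\qquad F_i=\sum_q(S_{iq}-n_{iq}z_{iq}).$$
Since $f$ is convex and $L$-Lipschitz, $n_if(\hat x_i)\le\sum_qn_{iq}f(z_{iq})+L|F_i|$. Therefore $\mathcal E\le\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1=\frac1{MQ}\sum_{i,q}\mathbb E[w_{iq}f(z_{iq})],\qquad \mathcal E_2=\frac LM\sum_i\frac{\mathbb E|F_i|}{\nu_iT}.$$

*Step 1: conditional means.* Consider sequences of random vectors indexed by $q$, with norm $\|\mathsf P\|=\frac1Q\sum_q\mathbb E|\mathsf P(q)|$. Define
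$$\mathsf P_{ik}(q)=\frac1b\int_{I_q}\mathbb E[K_{ik}(t)\,x_i(t)\mid\mathcal G_q]\,dt,$$
and define $\mathsf H_i(q)$ in the same way with $h_i(\omega_i(t))$ in place of $K_{ik}(t)$. Then $\mathsf P_i(q)=w_{iq}z_{iq}$.

For $t\in I_q$, take $u(t)=(q-1)b$. Let $g_{ikt}$ be the scalar product with a unit vector in the direction of $\mathsf P_{ik}(q)-\mathsf H_i(q)$. This function is linear and $\mathcal G_q$-measurable. Proposition 3 and (3) give
$$\operatorname{av}\|\mathsf P_{ik}-\mathsf H_i\|\le\varepsilon+\phi(b)\,\mathbb EZ,\qquad \operatorname{av}\|\mathsf P_{ik}-\mathsf P_{ki}\|\le\sigma+D .$$

We next bound the errors that are proportional to $\phi(b)$. Put $\eta=LR/\sqrt n+\gamma L^2$. Lemma 4 gives
$$\|Z\|_{L^2}\le R+CH\gamma LMn,\qquad \mathbb E|\mathsf P_i(q)|\le\frac{\mathbb E[n_{iq}Z]}{\nu_ib}\le CH\|Z\|_{L^2}.$$
We have $\phi(b)\le1/(Mn^2)$ and $H^2\le n$. Hence $L\phi(b)\,\mathbb EZ\le C\eta$, and for every $k$,
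$$\mathbb E\big|w_{iq}f_k(z_{iq})-f_k(\mathsf P_i(q))\big|\le8L\phi(b)\,\mathbb E|\mathsf P_i(q)|\le C\eta. \tag{12}$$

Jensen's inequality, applied conditionally on $\mathcal G_q$, gives
$$\frac1{MQ}\sum_{k,q}\mathbb E[w_{kq}f_k(z_{kq})]\le\mathcal T .$$
Expand $f=\frac1M\sum_kf_k$ in $\mathcal E_1$. Use (12), replace $f_k(\mathsf P_i(q))$ by $f_k(\mathsf P_k(q))$ with the help of Lemma 3, and use (12) again. We obtain
$$\mathcal E_1\le\mathcal T+L\rho(4\varepsilon+\sigma+D)+C\rho\eta. \tag{13}$$

*Step 2: fluctuations.* Fix $i$, and define a linear operator on random vectors by
$$\mathcal R_qY=Y-n_{iq}\,\frac{\mathbb E[Y\mid\mathcal G_q]}{\mathbb E[n_{iq}\mid\mathcal G_q]} .$$
It satisfies $\mathbb E[\mathcal R_qY\mid\mathcal G_q]=0$. Its norm is at most $2$ on $L^1$ and, by Lemma 4, at most $CH$ on $L^2$. We have
$$F_i=\sum_q\mathcal R_qY_q,\qquad Y_q=S_{iq}-n_{iq}\,x_i((q-1)b).$$

Let $\tilde n_q$ be the number of updates of $i$ in $[(q-1)b,(q+1)b)$, and let $V_q^2$ be the sum of $\xi^2$ over these updates. Then $|Y_q|\le\tilde n_q^{3/2}V_q$. Also $\sum_q\mathbb EV_q^2\le2v_i^2$, where $v_i^2$ is the expected sum of $\xi^2$ over all updates of $i$. We split $Y_q$ according to the event $G_q=\{\tilde n_q\le28\mu_i\}$.

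The vector $\mathcal R_q(Y_q\mathbf 1_{G_q})$ is $\mathcal G_{q+2}$-measurable and centered given $\mathcal G_q$. Two such vectors are therefore orthogonal when their indices differ by at least two. Their sum has $L^2$ norm at most $CH\mu_i^{3/2}v_i$.

By Lemma 4, $\mathbb P(G_q^c)\le2n^{-2}$, and hence $\mathbb E[\tilde n_q^3\mathbf 1_{G_q^c}]\le C\mu_i^3/n$. Since $Q\le n$, Cauchy–Schwarz gives
$$\sum_q\mathbb E|\mathcal R_q(Y_q\mathbf 1_{G_q^c})|\le C\mu_i^{3/2}v_i .$$

Thus $\mathbb E|F_i|\le CH\mu_i^{3/2}v_i$. By (3), $\sum_iv_i^2\le Mn(\sigma+aD)^2$. One more application of Cauchy–Schwarz yields
$$\mathcal E_2\le\frac{CLH^{5/2}b^{3/2}}{MT}\sum_i\sqrt{\nu_i}\,v_i\le CL\sqrt{\frac{H^5(\nu b)^3}{n}}\,(\sigma+aD)\le CL(\sigma+aD). \tag{14}$$

*Step 3: conclusion.* Combine (13), (14) and Lemma 1. The result is (11) with two additional terms, $CL\rho\kappa'\sigma$ and $C\rho\eta$. By (5), the first is at most $C\gamma L^2\rho^2\kappa'$. By the arithmetic–geometric mean inequality, the second is at most $R^2/(2\gamma n)+C\rho^2\gamma L^2$. The other terms are bounded as in the proof of Theorem 1. $\square$

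## 6 Application to DTNs: Two Case Studies

**Two regions.** In the toy example of Section 3, we have $H=1$, $\bar H\le2$, $\rho\le1$ and $\phi(t)=e^{-2t/\tau}$. Hence
$$\kappa=\lambda\tau/2,\qquad \kappa'=\sqrt{\pi\lambda\tau}.$$
Take $\lambda\tau=1$ and $a=1/2$. The consensus time is at least $(M-1)/4$, while $\Theta'\le C$. Theorem 2 gives
$$\mathcal E\le CLR/\sqrt n\qquad\text{for all }n\ge CM^3\log^3M .$$
This is the rate of the centralized sub-gradient method with $n$ iterations. By Theorem 3, no span method improves on it in the worst case by more than a constant factor. The bound $LR\sqrt{m/n}$ asks for order $M$ times as many meetings. Our upper bound is unchanged, up to constants, if the rates $\lambda_{ik}$ vary within a fixed factor of $1/\tau$.

**Random walks.** Let the nodes perform the same irreducible symmetric walk on a finite abelian group $G$. Two nodes at the same site meet at rate $\beta$. Then $\lambda_{ik}=\lambda=\beta/|G|$, $K(y,z)=|G|\mathbf 1_{\{y=z\}}$, $H=1$ and $\rho\le1$. If the numbers $-\theta_j$ are the non-zero eigenvalues of the generator, Fourier inversion gives
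$$\phi(t)=\sum_je^{-\theta_jt},\qquad \kappa=\lambda\sum_j1/\theta_j .$$

Let $t_{\rm meet}$ be the mean time until two given stationary nodes first meet. Their difference is a walk at double speed. By the eigentime identity [17], it reaches zero after mean time $\frac12\sum_j1/\theta_j$. It must then spend mean time $1/\beta$ at zero, which takes mean total time $|G|/\beta$. Thus $\lambda t_{\rm meet}=1+\kappa/2$.

With $a=1/(2+\kappa)$ we get $\Theta\le8\lambda t_{\rm meet}$. For stable steps with tuned $\gamma$, Theorem 1 becomes
$$\mathcal E\le CLR\sqrt{\frac{t_{\rm meet}}{MT}} .$$
This is also the bound for memoryless meetings with the same mean waiting time. The exponential inter-meeting model used for DTNs [18] thus yields a valid guarantee for optimization, even where it underestimates the consensus time.

Consider in particular the rate-one simple random walk on the torus $\mathbb Z_B^d$, with $B\ge2$ and $\beta\le1$. Its spectral gap is of order $B^{-2}$, and the eigenvalue sum gives
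$$\phi(t)\le C_dB^d(1+t)^{-d/2}e^{-c_dt/B^2}.$$
Integrating, we obtain the following bounds for $a=1/(2+\kappa)$, up to constants depending on $d$.

| Dimension | Lower bound on $m$ | Upper bound on $\Theta$ and $\Theta'$ |
|---|---|---|
| $d=1$ | $\beta MB$ | $B$ |
| $d=2$ | $\beta M$ | $\log B$ |
| $d\ge3$ | $\beta MB^{2-d}$ | $1$ |

For $d\ge3$ and $\beta$ below a constant depending only on $d$, we have $\kappa\le1/11$. After the burn-in, Theorems 2 and 3 then match up to a constant depending only on $d$, for all $M$ and $B$.

## 7 Conclusion

For independent Markov mobility without partner bias, the error of the asynchronous sub-gradient method can be bounded through the memory of single pairs and the mean contact graph. The consensus time can be larger by a factor of order $M$, and it does not enter the bound. The mixing time, counted in meetings per node, appears only in the burn-in for non-smooth sub-gradient steps.

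We do not know how far this burn-in can be shortened, or whether the dependence on $\kappa$ and $\kappa'$ is sharp when they are large. The function $\phi$ takes the worst initial state, so $\kappa$ can be large for models with long straight flights. Decreasing step-sizes based on local meeting counters are not covered.

## A Proof of Lemma 4

We use a standard bound on rooted forests. If $\mu\ge0$, $\psi\ge0$, $s>0$ and $es\int_0^\infty\psi\le1$, then
$$\sum_{r\ge0}s^r\int_{0<t_1<\dots<t_r<T}\ \prod_{j=1}^r\Big(\mu+\sum_{j'<j}\psi(t_j-t_{j'})\Big)dt\le e^{es\mu T}. \tag{15}$$

To see this, expand the product, so that each point either is a root or chooses an earlier parent. After symmetrization, the $r$-th term is $s^r/r!$ times a sum over labelled rooted forests. On integration, each root contributes at most $\mu T$ and each edge at most $\int\psi$. By the exponential formula, the total is at most $e^{\mu T\Gamma}$, where $\Gamma$ is the least non-negative solution of $\Gamma=s\exp(\Gamma\int\psi)$. The right side of this equation maps $[0,es]$ into itself, so $\Gamma\le es$.

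Now let $t\in I_q$. Given $\mathcal G_q$, the states $\omega_i(t)$ and $\omega_k(t)$ are independent. Replacing their conditional laws by the stationary laws, one at a time, changes the mean of $K_{ik}(t)$ by at most $\phi(b)$ each time. This proves $|w_{iq}-1|\le2\phi(b)$.

Given the trajectories, $n_{iq}$ is Poisson, so
$$\mathbb E[(1+s)^{n_{iq}}\mid\mathcal G_q]=\mathbb E\Big[\exp\Big(s\int_{I_q}\sum_k\lambda_{ik}K_{ik}(t)\,dt\Big)\ \Big|\ \mathcal G_q\Big].$$
Expand the exponential into products $\prod_j\lambda_{ik_j}K_{ik_j}(t_j)$ with $t_1<\dots<t_r$, and condition also on the trajectory of $i$. We remove the factors starting from the last.

If $k_r$ last appeared at time $t_j$, the conditional mean of $K_{ik_r}(t_r)$ is at most $H+\phi(t_r-t_j)$. If $k_r$ has not appeared, it is at most $H+\phi(b)\le2H$. The sum over $k_r$ therefore contributes at most
$$2H\nu_i+\lambda_*\sum_{j<r}\phi(t_r-t_j).$$

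Apply (15) on an interval of length $b$, with $\psi=\lambda_*\phi$ and $s=1/(e(1+\kappa))$. Since $1+s\ge e^{s/2}$, we get $\mathbb E[e^{sn_{iq}/2}\mid\mathcal G_q]\le e^{6s\mu_i}$. By (6), $s\mu_i/2\ge\log n$. Markov's inequality gives the tail bound, and the moment bound follows. $\square$

## B Proof of Theorem 3

We use the classical hard function of [19], and the principle that parallel progress is limited by the depth of the computation [20]. The main task is to bound this depth under mobility.

A *walk* of length $r$ consists of nodes $j_0,\dots,j_r$ and meetings at times $t_1<\dots<t_r<T$, such that the $l$-th meeting involves $j_{l-1}$ and $j_l$. We allow $j_l=j_{l-1}$. Let $\ell_i$ be the greatest length of a walk that ends at $i$. Then $n_i\le\ell_i$.

We bound the expected sum of $2^r$ over all walks as in Appendix A. A step consists of a partner $k$ of the current node $j$ and one of two choices for the next node. Condition on all trajectories except that of $k$ after its last appearance in the walk's meetings. The last kernel factor then has mean at most $H+\phi(t_r-t_l)$ if $k$ last appeared at $t_l$, and at most $H$ if it has not appeared. Each earlier meeting is the last appearance of at most one node other than $j$.

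If $\kappa\le1/11$, we can thus apply (15) with $s=4$, $\mu=\bar H\nu$ and $\psi=\lambda_*\phi$. Otherwise, we bound each kernel by $\bar H$ and take $\psi=0$. In both cases,
$$\frac1M\sum_i\mathbb E\,2^{\ell_i}\le e^{4e\bar Hn}\le2^{16\bar Hn}.$$
Put $\ell=\lceil24\bar Hn\rceil\ge24$. Since $y\le\ell\,2^{y-\ell}$ for $y\ge\ell$,
$$\frac1M\sum_i\mathbb E\Big[\frac{n_i}n\mathbf 1_{\{\ell_i>\ell\}}\Big]\le\ell\,2^{-\ell/3}\le\frac12. \tag{16}$$

Take $N=2\ell+1$, and give every node the function
$$f(x)=L\max\big(x^{(1)},\dots,x^{(N)},-R/\sqrt N\big).$$
It has a minimizer of norm $R$, with value $-LR/\sqrt N$. Choose as sub-gradient $L$ times the basis vector of the first coordinate attaining the maximum, or zero if there is none.

A query supported on the first $r$ coordinates returns a vector supported on the first $r+1$. By induction, the vectors stored by $i$ are supported on the first $2\ell_i$ coordinates. If $\ell_i\le\ell$, then $f(\hat x_i)\ge0$. By (16),
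$$\mathcal E\ge\frac{LR}{2\sqrt N}\ge\frac{LR}{15\sqrt{\bar Hn}}.\qquad\square$$

## C Proof of Proposition 2

There are two regions, labelled $\pm1$, and $s_i(t)$ denotes the region of node $i$. Each region contains $P$ static nodes. The remaining $P$ nodes are ferries, which change region at rate $1/P$. A ferry meets each static node of its current region at rate $2/P$, and there are no other meetings.

Then $\lambda_*=1/P$, $\phi(t)=e^{-2t/P}$ and $\kappa=1/2$. The mean graph is complete bipartite, so paths of length two give $\rho\le2$. We have $\nu=4/3$, and the static nodes have $\nu_i=1$ and $\gamma_i=1/P$.

Give the ferries the zero function. Give static node $i$ the function $\frac12(x-s_i)^2$ on $[-1,1]$, extended by its tangents outside. The method is stable, and starting from $x_0=0$ all estimates stay in $[-1,1]$. On this interval, $f(x)-f(x^*)=x^2/3$.

Let $r_i(t)$ be the total meeting intensity of static node $i$, so that $\mathbb Er_i(t)=1$. Put
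$$U=\mathbb E\sum_{\rm ferries}s_ix_i,\qquad V=\mathbb E\sum_{\rm static}r_is_ix_i,\qquad W=\mathbb E\sum_{\rm all}s_ix_i .$$
The update rule gives
$$\dot U=-\Big(1+\frac2P\Big)U+\frac V2,\qquad \dot W=-\frac2PU+\frac{2P-V}P .$$
Since $U$ and $W$ are bounded, the time averages of the right sides tend to zero. The time averages of $U$ and $V$ therefore converge to the solution of
$$\bar V=2(1+2/P)\bar U,\qquad 2\bar U+\bar V=2P,$$
which has $\bar V\ge P$.

The time average of $V$ over $[0,T]$ equals $\sum_{\rm static}\mathbb E[(n_i/T)s_i\hat x_i]$, and $\sum_{\rm static}\mathbb E[n_i/T]=2P$. By Cauchy–Schwarz,
$$\liminf_{T\to\infty}\mathcal E\ge\frac1{3P}\cdot\frac13\cdot\frac{\bar V^2}{2P}\ge\frac1{18}.\qquad\square$$
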